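\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{Th}{Theorem}
\newtheorem{Lem}[Th]{Lemma}
\renewcommand{\P}{\mathbf{P}}
\DeclareMathOperator{\E}{{\bf E}}
\DeclareMathOperator{\var}{{\bf var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{Functional central limit theorems for occupancies and missing mass
in infinite urn models with uniformly mixing draws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an infinite urn scheme whose draws form a stationary
$\phi$-mixing sequence with $\phi(g)=O((\log g)^{-1-\delta})$ for some
$\delta>0$. Under regular variation of the urn probabilities with index
$\theta\in(0,1]$, the normalised occupancy, odd-occupancy and missing mass
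processes are jointly relatively compact, and all their limit points are
continuous Gaussian processes. They converge to the limit known for
independent draws if and only if rare urns are not hit in clusters. For
$\theta<1$ this is also equivalent to one asymptotic bound on the variance of
the missing mass. For $\theta=0$, under de Haan's condition with an auxiliary
function tending to infinity, the same holds for the occupancy and missing
mass processes away from time zero.
\end{abstract}

\section{Introduction}

Balls are placed one at a time into urns numbered $1,2,\dots$, and $X_j$
denotes the urn that receives ball $j$. In Karlin's model~\cite{Karlin} the
$X_j$ are independent. Here $(X_j)_{j\in\mathbb Z}$ is a strictly stationary
sequence with $\P(X_0=i)=p_i$, where $p_1\ge p_2\ge\dots>0$. Put
$J_i(n)=\sum_{j=1}^n\one_{X_j=i}$. The number of occupied urns, the number of
urns holding an odd number of balls and the scaled missing mass are
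\[
R_n=\sum_i\one_{J_i(n)>0},\qquad U_n=\sum_i\one_{J_i(n)\text{ is odd}},\qquad
M_n=n\sum_ip_i\one_{J_i(n)=0}.
\]
Let $\alpha(x)=\#\{i:p_i\ge1/x\}$. We make the following regularity
assumption.
\begin{itemize}
\item[(R)] Either $\alpha$ varies regularly with index $\theta\in(0,1]$, in
which case we put $\ell=\max(\alpha,1)$; or there is a slowly varying
$\ell(x)\to\infty$ such that $(\alpha(xy)-\alpha(x))/\ell(x)\to\log y$ as
$x\to\infty$ for all $y>0$, in which case we put $\theta=0$.
\end{itemize}

For independent draws, central limit theorems go back to Karlin~\cite{Karlin}
and Dutko~\cite{Dutko}; see the survey~\cite{GHP}. Functional central limit
theorems (FCLTs) were proved by Durieu and Wang~\cite{DW} for $R_n$ and $U_n$,
and by Chebunin and Kovalevskii~\cite{CK} for the numbers of urns with at
least $k$ balls. Chebunin and Zuyev~\cite{CZ} obtained the joint FCLT for
$(R_n,U_n,M_n)$ when $\theta\in(0,1]$. Later, Garza and Wang~\cite{GW} treated
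weighted occupancy processes. Iksanov, Kabluchko and Kotelnikova~\cite{IKK}
proved an FCLT for $R_n$ when $\theta=0$; see also~\cite{IK}. These FCLTs rest
on Poissonisation, which makes the urns independent when the draws are.

For Markov and mixing draws there are concentration inequalities and
estimators for the missing mass~\cite{Sk,PMT,NMP}. Eriksson~\cite{Er} gives
concentration inequalities for samples that arrive in independent batches. Wu
and Xie~\cite{WX} proved a strong law for $R_n$ when the $X_j$ are continued
fraction digits. We know of no published FCLT for these statistics under a
mixing condition.

Our aim is to remove independence from the theorem of~\cite{CZ} and to decide,
within a wide class of mixing sequences, exactly when its conclusion survives.
Let $\F_k=\sigma(X_j,\,j\le k)$ and
\[
\phi(g)=\sup\{|\P(H\mid G)-\P(H)|:\ G\in\F_0,\ \P(G)>0,\
H\in\sigma(X_j,\,j\ge g)\}.
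\]
We assume that
\begin{equation}\label{phi}
\phi(g)=O\big((\log g)^{-1-\delta}\big)\quad\text{for some }\delta>0.
\end{equation}
This rate does not depend on $\theta$. It is weaker than the classical
condition $\sum_k\phi(2^k)^{1/2}<\infty$ for partial sums, cf.~\cite{Ib}.

Put $\Phi(x)=\sum_i\min(1,xp_i)$. Let $\beta=\ell$ if $\theta<1$ and
$\beta=\Phi$ if $\theta=1$. For $t\ge0$ define
\[
R_n(t)=\frac{R_{[nt]}-\E R_{[nt]}}{\beta(n)^{1/2}},\quad
U_n(t)=\frac{U_{[nt]}-\E U_{[nt]}}{\beta(n)^{1/2}},\quad
M_n(t)=\frac{M_{[nt]}-\E M_{[nt]}}{\ell(n)^{1/2}}.
\]
If $\theta>0$, let $\Xi_n=(R_n(t),U_n(t),M_n(t))_{t\in[0,1]}$. If $\theta=0$,
fix $t_0\in(0,1)$ and let $\Xi_n=(R_n(t),M_n(t))_{t\in[t_0,1]}$.

The limit for independent draws is the following centred Gaussian process
$\Xi$. For $\theta\in(0,1)$ it is $(\rho,\upsilon,\mu)$, where, with
$\Psi(t)=\Gamma(1-\theta)t^\theta$,
\begin{equation}\label{cov}
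\begin{aligned}
\E\rho(s)\rho(t)&=\Psi(s+t)-\Psi(s\vee t),\\
\E\rho(s)\mu(t)&=t\,\big(\Psi'(s+t)-\Psi'(s\vee t)\big),\\
\E\mu(s)\mu(t)&=st\,\big(\Psi''(s+t)-\Psi''(s\vee t)\big),\\
\E\upsilon(s)\upsilon(t)&=\tfrac14\big(\Psi(2s+2t)-\Psi(2|t-s|)\big),\\
\E\rho(s)\upsilon(t)&=\tfrac12\big(\Psi(s+2t)-\Psi(t+|t-s|)\big),\\
\E\mu(s)\upsilon(t)&=\tfrac s2\big(\Psi'(s+2t)-\Psi'(t+|t-s|)\big).
\end{aligned}
\end{equation}
For $\theta=0$ it is $(\rho,\mu)$, given by the first three lines with
$\Psi=\log$. For $\theta=1$ it is $(\rho,\upsilon,\mu)$, where $\rho=\upsilon$
is a standard Wiener process independent of $\mu$ and
$\E\mu(s)\mu(t)=(s\wedge t)^2/(s+t)$.

Finally, $\xi_j=1/p_{X_j}$ measures how rare the urn of ball $j$ is.

\begin{Th}\label{Th1}
Assume {\rm(R)} and \eqref{phi}.

{\rm(I)} Every subsequence of $(\Xi_n)$ has a further subsequence that
converges weakly in the uniform metric, and in covariance, to a centred
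Gaussian process with continuous paths. Moreover, $\var R_n\asymp\beta(n)$ and
$\var M_n\asymp\ell(n)$.

{\rm(II)} The following statements are equivalent.
\begin{itemize}
\item[\rm(a)] $\Xi_n$ converges weakly to $\Xi$ in the uniform metric.
\item[\rm(b)] Rare urns are not hit in clusters: for all $k\ge1$ and
$A\in(1,\infty]$,
\[
\P(x<\xi_k\le Ax\mid x<\xi_0\le Ax)\to0\quad\text{as }x\to\infty.
\]
\item[\rm(c)] $\limsup_n\var M_n/\ell(n)\le\E\mu(1)^2$ and, if $\theta=1$,
also $\limsup_n\var R_n/\beta(n)\le1$.
\end{itemize}
\end{Th}

For $\theta<1$, condition (b) reduces to the case $A=\infty$. This is the
pairwise asymptotic independence used in extreme value theory since
Watson~\cite{Wa}. For every $\theta$, (b) holds if
$\P(X_0=i,X_k=j)\le C_kp_ip_j$. In particular, Theorem~\ref{Th1} contains the
theorem of~\cite{CZ}.\footnote{Four covariance entries in the preprint version
of~\cite{CZ} differ from ours and appear to be misprints. In its notation, the
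argument $2t+\tau$ in $c_{\rho\upsilon}(t,\tau)$ should be $t+2\tau$. For
$\theta=1$, the values $2\tau$, $\tau^2$, $(t+\tau)/2$ should be $\tau$,
$\tau^2/(t+\tau)$, $\tau$. All covariances are derived in Step~1 below.}

Condition \eqref{phi} covers finitely dependent sequences and functions of
uniformly ergodic Markov chains. A chain that repeats its last urn with a
fixed probability in $(0,1)$, and otherwise draws afresh, satisfies
\eqref{phi} but not (b). Continued fraction digits under the Gauss measure
satisfy both, with $\theta=1/2$, by \cite[Prop.~8 and Lem.~9]{WX}.

When (b) fails, convergence of the whole sequence is not asserted. By part (I)
it is equivalent to convergence of the covariances, which Lemma~\ref{Lcov}
expresses through cluster intensities. We do not know whether the exponent in
\eqref{phi} is optimal.

\section{Proof of Theorem~\ref{Th1}}

All three statistics are weighted sums of the variables $z^{J_i(n)}$, with
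$z=0$ or $z=-1$. If the draws are cut into two stretches, the first stretch
acts on the second only by changing the weights, and it does not increase
their moduli. Bounds that are uniform in the weights can therefore be carried
from one scale to the next. For partial sums, doubling arguments of this kind
are due to Ibragimov~\cite{Ib}. Our treatment of higher moments is modelled on
Peligrad~\cite{Pe}.

Positive constants $C,c$ may change from line to line. They depend only on the
law of $(X_j)$ and on parameters that have been fixed. Choose $g_0$ with
$\phi(g_0)\le1/8$. Choose $r>4$ such that $(1+\delta)(1-2/r)\ge1+\delta/2$
and, if $\theta>0$, $r\theta>8$. With $\epsilon(s)=(\log s)^{-1-\delta/2}$ we
then have
\[
\phi([s^{1/4}])^{1-2/r}+s^{-1/4}=O(\epsilon(s)).
\]
Let $Y$ be a function of finitely many $X_j$ with $j\ge k+g$. Its conditional
law given $\F_k$ is a.s.\ within $\phi(g)$ of its law in total variation. By
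H\"older's inequality, for constants $q>1$ and $y\ge0$,
\begin{equation}\label{mix}
\E(|Y|^q\mid\F_k)\le y^q\ \text{a.s.}\quad\Longrightarrow\quad
|\E(Y\mid\F_k)-\E Y|\le2y\,\phi(g)^{1-1/q}\ \text{a.s.}
\end{equation}

We need some standard consequences of (R), see~\cite{BGT}. We may take
$\ell\ge1$ and bounded on bounded sets. The measures
$\nu_n=\ell(n)^{-1}\sum_i\delta_{np_i}$ converge vaguely on $(0,\infty)$ to
$\nu(dx)=\theta x^{-\theta-1}dx$ if $\theta>0$, and to $\nu(dx)=dx/x$ if
$\theta=0$. Potter's bounds give
$\nu_n[2^j,2^{j+1})\le C_\zeta2^{-\theta j+\zeta|j|}$ for all $\zeta>0$,
$j\in\mathbb Z$ and $n\ge1$. Hence
\begin{equation}\label{rv}
\frac1{\ell(n)}\sum_if(np_i)\to\int f\,d\nu
\end{equation}
for every piecewise continuous $f$ with $|f(x)|\le Cx^\theta\min(x,1/x)^c$.
Since $\Phi(x)=x\int_x^\infty\alpha(y)y^{-2}dy$, Karamata's theorem gives
$\Phi\sim\ell/(1-\theta)$ for $0<\theta<1$. For $\theta=1$ it shows that
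$\Phi$ varies regularly with index $1$ and that $\ell=o(\Phi)$. In all cases
$\beta(n)=o(n)$.

For $z\in\{0,-1\}$, with $0^0=1$, put
\[
Z_i(k,l)=z^{\#\{j:\,k<j\le l,\ X_j=i\}},\qquad Z_i(m)=Z_i(0,m),\qquad
a_i(m)=\E Z_i(m).
\]
For a bounded sequence of weights $w$ let
\[
S(w;k,l)=\sum_iw_i\big(Z_i(k,l)-a_i(l-k)\big).
\]
The series converges absolutely. Products of sequences are taken termwise. For
$m=m_1+m_2$ and non-random $w$,
\begin{equation}\label{split}
\begin{gathered}
S(w;0,m)=S_1+S_2-\E S_2,\\
S_1=S(w\,a(m_2);0,m_1),\qquad S_2=S(w\,Z(m_1);m_1,m).
\end{gathered}
\end{equation}
Indeed, $S_1+S_2=\sum_iw_i(Z_i(m)-a_i(m_1)a_i(m_2))$. The weights in $S_2$ are
$\F_{m_1}$-measurable and take countably many values, so they can be treated
as constants given $\F_{m_1}$. The effect of deleting $g$ balls is bounded by
\begin{equation}\label{gap}
|S(w;k,l)-S(w;(k+g)\wedge l,l)|\le2\sum_{j=k+1}^{k+g}|w_{X_j}|
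+2g\sum_ip_i|w_i|\le4g\|w\|_\infty.
\end{equation}

\begin{Lem}\label{Lhit}
{\rm(i)} Let $H\in\sigma(X_0,\dots,X_k)$ and let $H_j$ be its shift by
$j(k+g_0)$. If $(q-1)\P(H)\le3/8$, then
$\P(H_1\cup\dots\cup H_q)\ge q\P(H)/2$.

{\rm(ii)} $\P(J_i(m)=0\mid\F_0)\le Ce^{-cmp_i}$ for all $i$ and $m$.

{\rm(iii)} For a set $B$ of urns let $J_B=\sum_{i\in B}J_i$. If
$m\P(X_0\in B)\le3/8$, then $\E J_B(m)^4\le Cm\P(X_0\in B)$.
\end{Lem}

\begin{proof}
(i) The probability that $H_j$ occurs and no later $H_{j'}$, $j'\le q$, does
is at least $\P(H)(1-3/8-1/8)$. These events are disjoint.

(ii) Apply (i) with $H=\{X_0=i\}$ and $q=1+[3/(8p_i)]$. Given the past, each
successive stretch of $qg_0\le2g_0/p_i$ balls hits urn $i$ with probability at
least $3/16-1/8$.

(iii) After a hit of $B$, the conditional probability of another hit at least
$g_0$ steps later and no later than time $m$ is at most $1/2$. Hence
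$\P(J_B(m)>jg_0)\le2^{-j}m\P(X_0\in B)$ for $j\ge0$.
\end{proof}

\begin{Lem}\label{Lprod}
Let $f$ take values in $\{0,1,-1\}$, and put $p=\P(f(X_0)\ne1)$ and
$y(m)=\E\prod_{j=1}^mf(X_j)$. Then for all $g\ge1$,
\begin{equation}\label{prod}
|y(m_1+m_2)-y(m_1)y(m_2)|\le2\phi(g)(1-|y(m_1)|)+4gp.
\end{equation}
Further, put $d_i(m)=1-|a_i(m)|$. If $\phi(g)<1/2$ and $k\le m$, then
\begin{gather}
d_i(m_2)+|a_i(m_2)|\,d_i(m_1)\le\frac{d_i(m_1+m_2)+4gp_i}{1-2\phi(g)},
\label{add}\\
\P(Z_i(k)\ne1)\le2d_i(m)+Cp_i.\label{mono}
\end{gather}
\end{Lem}

\begin{proof}
Let $Y_1,Y_2$ be the products over the two stretches, and let $Y_2'$ be $Y_2$
without its first $g$ factors. Replacing $Y_2$ by $Y_2'$ changes the
covariance with $Y_1$ by at most $4gp$. Choose $\sigma=\pm1$ with
$\sigma y(m_1)=|y(m_1)|$. The remaining covariance equals
$\E(Y_1-\sigma)(Y_2'-\E Y_2')$. Its modulus is at most
$2\phi(g)\E|Y_1-\sigma|=2\phi(g)(1-|y(m_1)|)$, which proves \eqref{prod}.

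The left side of \eqref{add} equals $D=1-|a_i(m_1)a_i(m_2)|$, and
$D\ge d_i(m_1)$. By \eqref{prod}, $D\le d_i(m_1+m_2)+2\phi(g)D+4gp_i$, which
gives \eqref{add}. In particular, $d_i(k)\le2d_i(m)+8g_0p_i$ for $k\le m$.

If $a_i(k)\ge0$, then $\P(Z_i(k)\ne1)\le d_i(k)$. Otherwise let $k'\le k$ be
the first time at which $a_i$ is negative. The steps of $a_i$ are at most
$2p_i$ in modulus, so $1\le d_i(k')+2p_i$. In both cases \eqref{mono} follows.
\end{proof}

The next inequality is the main tool. It does not use (R).

\begin{Lem}\label{Lmom}
If $|w_i|\le W$ for all $i$, then for all $k$ and $m$, almost surely,
\[
\E\big(|S(w;k,k+m)|^r\mid\F_k\big)^{2/r}\le
C\Big(W^2+W\sum_i|w_i|\min(1,mp_i)\Big).
\]
\end{Lem}

\begin{proof}
Let $\W(s)$ be the set of pairs $(w,m)$ with $\|w\|_\infty\le1$ and
$\sum_i|w_i|d_i(m)\le s$. Put
\[
V(s)=\sup_{\W(s)}\|S(w;0,m)\|_2,\qquad
N(s)=\sup_{\W(s)}\big\|\E(|S(w;0,m)|^r\mid\F_0)\big\|_\infty^{1/r}.
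\]
Both functions are non-decreasing, and $V\le N$. Since
$d_i(m)\le2\min(1,mp_i)$, it suffices by homogeneity and stationarity to prove
that $N(s)^2\le C(1+s)$.

\emph{Finiteness of $N(s)$.} Fix $(w,m)\in\W(s)$ and put
$T(k,l)=\sum_i|w_i|\one_{Z_i(k,l)\ne1}$. This function is subadditive over
adjacent intervals, and $T(k,k+1)\le1$. For $0\le k\le l\le m$ we also have
\[
T(k,l)\le T(k,m)+T(l,m),\qquad \E T(k,l)\le2s+C,
\]
the latter by \eqref{mono}. Let $u=g_0+8(2s+C)$. Deleting $g_0$ balls and
using Markov's inequality gives $\P(T(k,m)>u\mid\F_k)\le1/4$.

Let $\tau_0=0$, and let $\tau_{j+1}$ be the first $l\in(\tau_j,m]$ with
$T(\tau_j,l)>2u$, or $\infty$ if there is none. If $\tau_{j+1}\le m$, then
$T(\tau_j,m)>u$ or $T(\tau_{j+1},m)>u$. Therefore
$\P(\tau_j\le m\mid\F_0)\le2^{-j}$, and
$\P(T(0,m)>j(2u+1)\mid\F_0)\le2^{-j}$. As
$|S(w;0,m)|\le2T(0,m)+2\E T(0,m)$, we obtain $N(s)<\infty$.

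\emph{Halving $s$.} Let $s$ be large, $g=[s^{1/4}]$ and $(w,m)\in\W(s)$. Let
$m_2$ be the first $k\le m$ with $\sum_i|w_i|d_i(k)>s/2$, or $m_2=m$ if there
is none. Put $m_1=m-m_2$. Then $\sum_i|w_i|d_i(m_2)\le s/2+2$. If $m_1>0$,
\eqref{add} gives
\[
\sum_i|w_ia_i(m_2)|\,d_i(m_1)\le\frac{s+4g}{1-2\phi(g)}-\frac s2.
\]
Thus both $(w\,a(m_2),m_1)$ and $(wZ(m_1),m_2)$ lie in $\W(s')$, where
$s'=\frac s2(1+C\epsilon(s))$.

\emph{Recursion.} Write $V'=V(s')$, $N'=N(s')$, $H=N'+\sqrt s$ and
$\epsilon=\epsilon(s)$. Consider the decomposition \eqref{split}. By
\eqref{gap}, deleting the first $g$ balls in $S_2$ changes it by at most
$4g\le4s^{-1/4}H$. Apply \eqref{mix} to the shortened sum with $q=r$ and to
its square with $q=r/2$, and then restore the deleted balls. This gives
\begin{equation}\label{cond}
|\E(S_2\mid\F_{m_1})|\le C\epsilon H,\qquad
\E(S_2^2\mid\F_{m_1})\le V'^2+C\epsilon H^2.
\end{equation}
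Since $S_1$ is $\F_{m_1}$-measurable and $\|S_1\|_2\le V'\le H$, it follows
that
\begin{equation}\label{recV}
V(s)^2\le2V'^2+C\epsilon H^2.
\end{equation}
Now take $u=10^{r/2}(V'^2+C\epsilon H^2)^{1/2}$. By \eqref{cond},
$\P(|S_2|>u\mid\F_{m_1})\le10^{-r}$. Also
\[
|S_1+S_2|\le(|S_1|^r+|S_2|^r)^{1/r}+u+|S_1|\one_{|S_2|>u}.
\]
Take conditional $L^r$ norms given $\F_0$. Since $2^{1/r}+0.1<1.29$, for large
$s$ we get
\begin{equation}\label{recN}
N(s)\le(2^{1/r}+0.1)N'+u+C\epsilon H\le1.3\,N'+C(V'+\sqrt s).
\end{equation}

Put $v(s)=1+V(s)^2/s$ and $y(s)=N(s)^2/s$. As $1.3^2/2<0.9$, inequalities
\eqref{recV} and \eqref{recN} yield, for all $s$ above some $s_*$,
\[
v(s)\le v(s')+C\epsilon(s)\big(v(s')+y(s')\big),\qquad
y(s)\le0.9\,y(s')+C_1v(s').
\]
Hence $\Lambda=\max(v,y/(10C_1))$ satisfies
$\Lambda(s)\le(1+C\epsilon(s))\Lambda(s')$. We may assume that
$s/2\le s'\le2s/3$ for $s>s_*$. Iterate until the argument falls into
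$[s_*/2,s_*]$, where $\Lambda$ is bounded. The values of $\epsilon$ met on the
way have a bounded sum, so $\Lambda$ is bounded on $[s_*,\infty)$.
\end{proof}

For the missing mass, and for $R_n$ when $\theta=0$, we also need to use that
frequent urns are rarely empty.

\begin{Lem}\label{Lmass}
Let $z=0$, and let either $\gamma=1$ or $\gamma=\theta=0$.

{\rm(i)} If $|w_i|\le(mp_i)^\gamma(1+mp_i)$, then
$\|S(w;0,m)\|_r\le C\ell(m)^{1/2}$. If moreover $w_i=0$ whenever $mp_i<A$,
where $A\ge1$, the bound improves to $Ce^{-cA}\ell(m)^{1/2}$ with $C,c$
independent of $A$.

{\rm(ii)} The variables $F_m=S((p_i^\gamma)_i;0,m)$ satisfy, for
$1\le h\le m$,
\[
m^\gamma\|F_{m+h}-F_m\|_r\le C(\ell(m)h/m)^{1/2}+C\ell(m)^{1/4}.
\]
\end{Lem}

\begin{proof}
For $j\ge0$ let $B_j=\{i:2^j\le mp_i<2^{j+1}\}$, so that
$|B_j|\le C2^j\ell(m)$. Let $G_j$ count the urns of $B_j$ that are empty at
time $[m/2]$. By Lemma~\ref{Lhit}(ii) and Minkowski's inequality,
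\begin{equation}\label{G}
\|G_j\|_{r/2}\le C\ell(m)e^{-c2^j}.
\end{equation}
By \eqref{rv} we also have $\sum_{mp_i<1}(mp_i)^{1+\gamma}\le C\ell(m)$.

(i) By Lemma~\ref{Lmom}, the urns with $mp_i<1$ contribute at most
$C\ell(m)^{1/2}$. For weights bounded by $\one_{B_j}$, use \eqref{split} with
$m_1=[m/2]$. The weights of $S_1$ are at most $Ce^{-c2^j}\one_{B_j}$, and the
conditional $L^r$ norm of $S_2$ is at most $CG_j^{1/2}$. Lemma~\ref{Lmom} and
\eqref{G} bound the norm of the whole sum by $C\ell(m)^{1/2}e^{-c2^j}$.
Multiply by $C4^j$ and sum over $j$, or only over $j$ with $2^{j+1}>A$.

(ii) Put $w_i=(mp_i)^\gamma$. By \eqref{split},
\begin{equation}\label{incr}
S(w;0,m+h)-S(w;0,m)=S(w(a(h)-1);0,m)+S_2-\E S_2,
\end{equation}
where $S_2=S(wZ(m);m,m+h)$. Since $|a_i(h)-1|\le hp_i$, part (i) bounds the
first term by $C(h/m)\ell(m)^{1/2}$. In $S_2$, the urns with $mp_i<1$
contribute at most $C(1+\ell(m)h/m)^{1/2}$. The conditional $L^r$ norm of the
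part of $S_2$ coming from $B_j$ is at most
$C8^{j/2}(\one_{G_j>0}+G_jh/m)^{1/2}$. Use $\P(G_j>0)\le\E G_j$ and \eqref{G},
and sum over $j$.
\end{proof}

The rest of the proof has four steps. Steps 1--3 give the compactness
statement in (I) and the implication (b)$\Rightarrow$(a). Step~4 gives the
orders of the variances and the implications
(a)$\Rightarrow$(c)$\Rightarrow$(b).

\paragraph{Step 1: Covariance.}
From now on $x_i=np_i$. For $A>1$ put
\[
B'=\{i:x_i<A\},\qquad B''=\{i:1/A\le x_i<A\}.
\]
Let $R_n^A(t)$ and $U_n^A(t)$ be the contributions of the urns in $B'$ to
$R_n(t)$ and $U_n(t)$. Let $M_n^A(t)$ be the contribution of the urns in $B''$
to $M_n(t)$. For every $t>0$ and every component $Y$ of $\Xi_n$,
\begin{equation}\label{trunc}
\sup_n\|Y_n(t)\|_r<\infty,\qquad
\lim_{A\to\infty}\limsup_{n\to\infty}\|Y_n(t)-Y_n^A(t)\|_r=0.
\end{equation}
For $R$ and $U$ with $\theta>0$ this follows from Lemma~\ref{Lmom}, which
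bounds the square of the last norm by $C(1+\alpha(n/A))/\beta(n)$. In the
other cases Lemma~\ref{Lmass}(i) gives the first bound and handles the urns
with $x_i\ge A$. For $M$, the urns with $x_i<1/A$ contribute a squared norm of
at most $C\ell(n)^{-1}(A^{-2}+A^{-1}\sum_{x_i<1}x_i^2)\le C/A$, again by
Lemma~\ref{Lmom}.

Now fix $A$. A \emph{window} $(B,b)$ is either of the pairs $(B',\beta(n))$
and $(B'',\ell(n))$. For both of them,
\[
b\to\infty,\qquad b=o(n),\qquad \pi:=\P(X_0\in B)\asymp b/n.
\]
We now treat the two values of $z$ together. Weights are indexed by pairs
$\iota=(i,z)$, and $S(u;k,l)$ denotes the sum over all such pairs. Weights $u$
are \emph{admissible} for $(B,b)$ if $|u_{(i,z)}|\le b^{-1/2}\one_B(i)$.
Multiplication by $Z(m)$ or $a(m)$ preserves admissibility. For admissible
$u$, Lemma~\ref{Lmom} gives
\begin{equation}\label{win}
\E\big(|S(u;k,k+m)|^r\mid\F_k\big)^{2/r}\le C(m/n+1/b).
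\end{equation}

Take any integers $L=L_n\to\infty$ with $L=o(n/b)$. For
$\iota,\kappa\in B\times\{0,-1\}$ define the \emph{cluster intensities}
\[
\lambda_\iota=\frac nL\E(1-Z_\iota(L)),\qquad
\lambda_{\iota\kappa}=\frac nL\E(1-Z_\iota(L))(1-Z_\kappa(L)).
\]
We have $\sum_\iota(1-Z_\iota(L))\le3J_B(L)$. Together with
Lemma~\ref{Lhit}(iii), this shows that for large $n$,
\begin{equation}\label{lam}
0\le\lambda_\iota\le2A,\qquad0\le\lambda_{\iota\kappa}\le4A,\qquad
\sum_{\iota,\kappa}\lambda_{\iota\kappa}\le Cb.
\end{equation}
The following lemma is proved in the Appendix. Its formula has the form that
arises when balls arrive in independent batches at Poisson times,
cf.~\cite[Sec.~3.1]{Er}.

\begin{Lem}\label{Lcov}
Fix $s,t>0$. Uniformly in $u,v$ admissible for the same window,
\begin{multline}\label{formula}
\E S(u;0,[ns])S(v;0,[nt])\\
=\sum_{\iota,\kappa}u_\iota v_\kappa\,e^{-s\lambda_\iota-t\lambda_\kappa}
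\big(e^{(s\wedge t)\lambda_{\iota\kappa}}-1\big)+o(1).
\end{multline}
If $\theta=1$, $u$ is admissible for $(B',\beta(n))$ and $v$ is admissible for
$(B'',\ell(n))$, then the left side tends to zero.
\end{Lem}

Suppose that (b) holds. Then $\P(X_k\in B\mid X_0\in B)\to0$ for both windows
and each $k\ge1$. Let $L$ grow so slowly that the sum of these probabilities
over $1\le k<L$ tends to zero. Put $c_z=1-z$ and
\[
\lambda^\circ_{(i,z)}=c_zx_i,\qquad
\lambda^\circ_{(i,z)(i',z')}=c_zc_{z'}x_i\one_{i=i'}.
\]
On the event $J_B(L)\le1$ we have $1-Z_{(i,z)}(L)=c_zJ_i(L)$ and
$J_i(L)J_{i'}(L)=J_i(L)\one_{i=i'}$ for $i,i'\in B$. Consequently,
\[
\sum_\iota|\lambda_\iota-\lambda_\iota^\circ|
+\sum_{\iota,\kappa}|\lambda_{\iota\kappa}-\lambda_{\iota\kappa}^\circ|
\le\frac{Cn}L\E J_B(L)(J_B(L)-1)=o(b).
\]
In \eqref{formula}, first replace $\lambda_{\iota\kappa}$ by
$\lambda^\circ_{\iota\kappa}$. Only the terms with $i=i'$ remain. In these,
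replace $\lambda_\iota,\lambda_\kappa$ by
$\lambda_\iota^\circ,\lambda_\kappa^\circ$. By \eqref{lam} the total error is
$o(1)$, and the covariance becomes
\begin{equation}\label{diag}
\sum_{z,z'}\sum_{i\in B}u_{(i,z)}v_{(i,z')}\,e^{-(c_zs+c_{z'}t)x_i}
\big(e^{c_zc_{z'}(s\wedge t)x_i}-1\big)+o(1).
\end{equation}

Before normalisation, $R$ has weights $-1$ at $z=0$, $U$ has weights $-1/2$ at
$z=-1$, and $M$ has weights $[nt]p_i$ at $z=0$. For $\theta<1$ the weights of
all the truncated processes are, up to a constant factor, admissible for
$(B',\beta(n))$. Apply \eqref{rv} to \eqref{diag} and let $A\to\infty$, using
\eqref{trunc}. The identity
\[
\int(e^{-yx}-e^{-y'x})\,\nu(dx)=\Psi(y')-\Psi(y)
\]
and its first two derivatives in $y$ give \eqref{cov}.

For $\theta=1$ we have $\sum_{B'}x_i\sim\beta(n)$ and
$\sum_{B'}x_i^2=o(\beta(n))$. Hence \eqref{diag} tends to $s\wedge t$ for each
of the pairs $(R,R)$, $(R,U)$ and $(U,U)$. For $(M,M)$ the limit, after
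letting $A\to\infty$, is
\[
st\int_0^\infty\big(e^{-(s\vee t)x}-e^{-(s+t)x}\big)dx
=\frac{(s\wedge t)^2}{s+t}.
\]
The remaining covariances vanish in the limit by Lemma~\ref{Lcov}. Thus, under
(b), the covariances of $\Xi_n$ converge to those of $\Xi$.

\paragraph{Step 2: Finite-dimensional distributions.}
Condition (b) is not used in this step or the next. Fix $A$ and positive
rationals $t_1,\dots,t_d\le1$. A linear combination of the truncated processes
at these times has the form
\[
\Sigma_n=\sum_{q=1}^dS(w^q;0,[nt_q]),\qquad |w^q_{(i,z)}|\le Ce_i,\qquad
e_i=\frac{\one_{B'}(i)}{\beta(n)^{1/2}}+\frac{\one_{B''}(i)}{\ell(n)^{1/2}}.
\]
Such weights satisfy \eqref{win} with $b=\ell(n)$, and $\|e\|_\infty\to0$. We
show that
\begin{equation}\label{chf}
\E\exp(\mathrm i\Sigma_n)-\exp(-\var\Sigma_n/2)\to0.
\end{equation}

\emph{Independent blocks.} Fix $K$ such that all $Kt_q$ are integers, and let
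$m=[n/K]$. The constants $C$ below do not depend on $K$. Replacing $[nt_q]$ by
$Kt_qm$ changes $\Sigma_n$ by $o(1)$. Let $\widetilde\Sigma_n$ be the
resulting statistic computed from $K$ independent copies of the block
$(X_1,\dots,X_m)$, centred at its own mean.

Take $g\to\infty$ with $g\|e\|_\infty\to0$. The two sequences of draws can be
coupled so that, with probability at least $1-K\phi(g)$, they agree outside
the first $g$ places of each block. On this event the uncentred statistics
differ by $o(1)$. So $\Sigma_n-\widetilde\Sigma_n$ differs from a non-random
sequence by a term tending to zero in probability. It is also centred, and it
is bounded in $L^4$ by \eqref{win} and the decomposition below. Hence
$\|\Sigma_n-\widetilde\Sigma_n\|_2\to0$.

\emph{Martingale decomposition.} Let $Z^{(j)}$ be the copy of $Z(m)$ computed
from block $j$. Telescoping the products gives
$\widetilde\Sigma_n=\sum_{j\le K}D_j$, where
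\[
D_j=\sum_\iota v^j_\iota\big(Z_\iota^{(j)}-a_\iota(m)\big),\qquad
v^j=\Big(\sum_{q:\,Kt_q\ge j}w^qa(m)^{Kt_q-j}\Big)\prod_{k<j}Z^{(k)}.
\]
The $D_j$ are martingale differences and $|v^j|\le Ce$. By \eqref{win},
\begin{equation}\label{lyap}
\limsup_n\sum_j\E D_j^4\le C/K.
\end{equation}
Put $Q(u,v)=\E S(u;0,m)S(v;0,m)$ and $Q(v)=Q(v,v)$ for non-random $u,v$. The
conditional variance of $D_j$ is $Q(v^j)$.

\emph{Concentration of the conditional variance.} Let $\var_k$ denote the
variance with respect to block $k$, the other blocks being fixed. The
Efron--Stein inequality \cite[Th.~3.1]{BLM} gives
$\var Q(v^j)\le\sum_{k<j}\E\var_kQ(v^j)$. Fix $k<j$, let $v$ be $v^j$ with the
factor $Z^{(k)}$ omitted, and put $\Delta=v(Z^{(k)}-1)$. Then
\[
Q(v^j)=Q(v)+2Q(v,\Delta)+Q(\Delta).
\]
The first term does not depend on block $k$.

The vector $\Delta$ has finite support, so
$Q(v,\Delta)=\sum_\iota y_\iota(Z_\iota^{(k)}-1)$ with
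$y_\iota=v_\iota Q(v,\one_{\{\iota\}})$. The Cauchy--Schwarz inequality and
\eqref{win} give $\|y\|_\infty\le C\|e\|_\infty$. They also give
$\sum_\iota|y_\iota|=\sup_\sigma Q(v,\sigma v)\le C$, where $\sigma$ runs over
finitely supported vectors with entries $0,\pm1$. By Lemma~\ref{Lmom},
\[
\var_kQ(v,\Delta)=Q(y)\le C\|e\|_\infty\to0.
\]

For the last term, write $\Delta$ as a sum of two vectors, each a bounded
multiple of a vector admissible for one window $(B,b)$ and supported on the
urns hit by block $k$. Let $T$ be the number of urns of $B$ hit by that block.
Lemma~\ref{Lmom} bounds the value of $Q$ at the corresponding vector by
$Cb^{-1}(1+T/K)$. It also gives $\|T\|_2\le C(1+b/K)$, since $\E T\le m\pi$.
Thus $\limsup_n\|Q(\Delta)\|_2\le CK^{-2}$. It follows that
$\limsup_n\var Q(v^j)\le CK^{-3}$, and so
\begin{equation}\label{qv}
\limsup_n\Big\|\sum_jQ(v^j)-\var\widetilde\Sigma_n\Big\|_2\le CK^{-1/2}.
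\end{equation}

Pass to a subsequence along which $\var\Sigma_n\to\sigma^2$, and let
$K=K_n\to\infty$ sufficiently slowly. By \eqref{lyap} and \eqref{qv}, the sum
of the fourth moments of the $D_j$ tends to zero and the sum of their
conditional variances tends to $\sigma^2$ in probability. Under these two
conditions the martingale central limit theorem \cite[Cor.~3.1]{HH} gives
convergence to $\mathcal N(0,\sigma^2)$. This proves \eqref{chf}. By
\eqref{trunc}, it holds for linear combinations of the untruncated processes
as well.

\paragraph{Step 3: Relative compactness.}
First let $\theta>0$. We claim that for $Y=R,U,M$ and integers
$0\le m<m+h\le n$,
\begin{equation}\label{kolm}
\|Y_n((m+h)/n)-Y_n(m/n)\|_r\le C(h/n)^{\theta/8}.
\end{equation}
For $R$ and $U$, use \eqref{incr} with $w\equiv1$; that identity holds for
both values of $z$. Since $|a_i(h)-1|\le2\min(1,hp_i)$ and $\Phi(h)\ge1$,
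Lemma~\ref{Lmom} bounds the left side of \eqref{kolm} by
$C(\Phi(h)/\Phi(n))^{1/2}$. Potter's bounds give \eqref{kolm}.

For $M$ we have $M_m-\E M_m=mF_m$, with $F_m$ as in Lemma~\ref{Lmass} for
$\gamma=1$. If $h>m$, part (i) of that lemma bounds the left side of
\eqref{kolm} by $C(\ell(2h)/\ell(n))^{1/2}$, which suffices. If $h\le m$,
write the increment as $hF_{m+h}+m(F_{m+h}-F_m)$. The two parts of the lemma
give the bound
\[
C\Big(\frac{\ell(m)\,h}{\ell(n)\,m}\Big)^{1/2}+C\ell(n)^{-1/4}
\le C(h/n)^{\theta/4}+Cn^{-\theta/8}.
\]
This proves \eqref{kolm}. As $r\theta/8>1$, Kolmogorov's criterion
\cite[Th.~12.3]{Bi} shows that the polygonal interpolations of $\Xi_n$ are
tight in the space of continuous functions. Their uniform distance from
$\Xi_n$ is at most their modulus of continuity at $1/n$, so it tends to zero
in probability.

Now let $\theta=0$ and $\gamma\in\{0,1\}$. It suffices to consider
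$n^\gamma F_m/\ell(n)^{1/2}$ for $t_0n/2\le m\le2n$. Put
$h_n=\lceil n/\ell(n)\rceil$. By Lemma~\ref{Lmass}, an increment over
$h\ge h_n$ steps has $L^r$ norm at most $C(h/n)^{1/4}$. Since $r>4$, the
polygonal interpolations through the multiples of $h_n$ are tight.

Between these points we use the monotonicity of $Z_i(m)$ in $m$. For
$0\le h\le h_n$,
\[
|F_{m+h}-F_m|\le|F_{m+h_n}-F_m|
+2\sum_ip_i^\gamma\big(a_i(m)-a_i(m+h_n)\big).
\]
By stationarity and Lemma~\ref{Lhit}(ii),
\[
a_i(m)-a_i(m+h_n)=\P\big(J_i(h_n)>0,\ Z_i(h_n,h_n+m)=1\big)
\le Ch_np_ie^{-cmp_i}.
\]
By \eqref{rv}, $n^\gamma$ times the last sum is $O(\ell(n)h_n/n)=O(1)$. So the
interpolation error again tends to zero in probability.

In both cases $(\Xi_n)$ is relatively compact and its limit points have
continuous paths. Along a convergent subsequence the means and covariances
converge, by the $L^r$ bound in \eqref{trunc}. By Step~2 the limit is Gaussian
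at rational times, hence at all times. Together with Step~1, this also proves
(b)$\Rightarrow$(a).

\paragraph{Step 4: Necessity of the no-clustering condition.}
Here only $z=0$ occurs, and we write $\lambda_i,\lambda_{ij}$ for the
intensities. Thus $\lambda_{ii}=\lambda_i=(n/L)\P(J_i(L)>0)$. By
Lemma~\ref{Lhit}(i), for large $n$ and all $i\in B$,
\begin{equation}\label{low}
c_*x_i\le\lambda_i\le x_i,\qquad c_*=1/(4g_0).
\end{equation}
When $u=v\ge0$, all terms in \eqref{formula} are non-negative. Keep only the
diagonal terms with $x_i<2$ for $R$, and those with $1/2\le x_i<2$ for $M$. By
\eqref{low}, the lower limits of $\var R_n^A(1)$ and $\var M_n^A(1)$ are
bounded away from zero uniformly in $A\ge2$. With \eqref{trunc}, this
completes the proof of (I).

The implication (a)$\Rightarrow$(c) follows from the $L^r$ bound in
\eqref{trunc}. To prove (c)$\Rightarrow$(b), we first check that
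\begin{equation}\label{nocl}
\sum_{i\in B}(x_i-\lambda_i)+\sum_{i,j\in B,\ i\ne j}\lambda_{ij}=o(b)
\end{equation}
implies $\P(X_0\in B,X_k\in B)=o(b/n)$ for every $k\ge1$. The variable
$(J_i(L)-1)^+$ counts those of the first $L$ balls that fall into urn $i$ and
are followed, by time $L$, by another ball in that urn. Hence
\begin{equation}\label{rep}
\frac{L-k}L\,\P(X_0=X_k=i)\le\frac{x_i-\lambda_i}n
\le\sum_{l=1}^{L-1}\P(X_0=X_l=i).
\end{equation}
Moreover, $(L/n)\sum_{i\ne j}\lambda_{ij}$ is at least the probability that
the first $L$ balls hit two different urns of $B$. For large $n$,
Lemma~\ref{Lhit}(i) bounds this probability from below by
\[
\frac12\Big[\frac L{k+g_0}\Big]\P(X_0\in B,\ X_k\in B,\ X_0\ne X_k).
\]
These two estimates prove the claim.

Assume (c) and consider the window $(B'',\ell(n))$, with $L$ independent of
$A$. By regular variation and the scaling of $\nu$, for every integer $t\ge1$,
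\[
\limsup_n\var\frac{M_n(t)}t\le t^{\theta-2}\E\mu(1)^2
=\int x^2(e^{-tx}-e^{-2tx})\,\nu(dx).
\]
Sum this over $t=1,2,4,\dots,2^{q-1}$. The right sides telescope, and their
sum is at most $\int x^2e^{-x}\nu(dx)$.

The diagonal terms of \eqref{formula} for $M_n^A(t)/t$ are
$\ell(n)^{-1}x_i^2(e^{-t\lambda_i}-e^{-2t\lambda_i})$, so they telescope too.
Keep the off-diagonal terms only for $t=1$. By \eqref{low},
\[
\sum_t\var\frac{M_n^A(t)}t\ge\Delta_n(A)
+\frac1{\ell(n)}\sum_{i\in B''}x_i^2\big(e^{-x_i}-e^{-c_*2^qx_i}\big)+o(1),
\]
where
\[
\Delta_n(A)=\frac1{\ell(n)}\Big(\sum_{i\in B''}x_i^2(e^{-\lambda_i}-e^{-x_i})
+\sum_{i,j\in B'',\ i\ne j}x_ix_je^{-x_i-x_j}\lambda_{ij}\Big).
\]
Comparing the two bounds by means of \eqref{rv} and \eqref{trunc}, we get
\[
\limsup_{A\to\infty}\limsup_{n\to\infty}\Delta_n(A)
\le\int x^2e^{-c_*2^qx}\nu(dx).
\]
The right side tends to zero as $q\to\infty$. All terms of $\Delta_n(A)$ are
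non-negative, so $\Delta_n(A)$ is non-decreasing in $A$. Therefore
$\Delta_n(A)\to0$ for each $A$, which gives \eqref{nocl} for $B''$.

For finite $A$ we have $\P(x<\xi_0\le Ax)\asymp\ell(x)/x$, and the urns with
$x<1/p_i\le Ax$ lie in the set $B''$ with parameters $n=[x]$ and $2A$. So (b)
holds for all finite $A$. If $\theta<1$, then
$\P(\xi_0>Ax)/\P(\xi_0>x)\to A^{\theta-1}$. Hence (b) for all finite $A$ is
equivalent to (b) for $A=\infty$, and this case is finished.

It remains to prove (b) for $A=\infty$ when $\theta=1$. Consider the window
$(B',\beta(n))$ with parameter $2$. We already know that
\[
\P(X_0=X_k,\ y<\xi_0\le2y)=o\big(\P(y<\xi_0\le2y)\big).
\]
Summing over $y=2^{j-1}n$, $j\ge0$, gives $\P(X_0=X_k\in B')=o(\beta(n)/n)$.
If $L$ grows slowly enough, \eqref{rep} then yields
$\sum_{B'}(x_i-\lambda_i)=o(\beta(n))$. Hence the diagonal part of
\eqref{formula} for the truncated $R_n(1)$ tends to $1$. The truncation error
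tends to zero in $L^2$, because $\ell=o(\beta)$. By (c), the non-negative
off-diagonal part must tend to zero. Thus \eqref{nocl} holds for $B'$. Since
$\P(\xi_0>x)\asymp\beta(x)/x$, this gives (b) for $A=\infty$ and completes the
proof of Theorem~\ref{Th1}.\qed

\section*{Appendix}

We prove Lemma~\ref{Lcov} by checking the formula on short stretches of draws
and then doubling their length. Write $Q_m(u,v)=\E S(u;0,m)S(v;0,m)$ for
non-random $u,v$, and put
\[
Q_m^*(u,v)=\sum_{\iota,\kappa}u_\iota v_\kappa\,q_{\iota\kappa}(m/n),\qquad
q_{\iota\kappa}(\tau)=e^{-\tau(\lambda_\iota+\lambda_\kappa)}
(e^{\tau\lambda_{\iota\kappa}}-1).
\]
Let $\eta=\max\{(Lb/n)^{1/2},\,1/\log\log(n/b)\}$ and
$m_0=\lceil\eta n/b\rceil$. Then
\begin{equation}\label{eta}
m_0/L\to\infty,\qquad m_0\pi\to0,\qquad
\frac1\eta\sum_{j\ge0}\epsilon(2^jm_0)\le\frac C{\eta(\log m_0)^{\delta/2}}
\to0.
\end{equation}
All estimates below are uniform in admissible $u,v$, in $\iota,\kappa$ and in
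$m_0\le m\le(s\vee t)n$.

\paragraph{Means.}
Let $y(m)$ be $\E Z_\iota(m)$ or $\E Z_\iota(m)Z_\kappa(m)$. Then
$y(L)=1-\lambda L/n$, where $\lambda=\lambda_\iota$ or
$\lambda=\lambda_\iota+\lambda_\kappa-\lambda_{\iota\kappa}$, respectively.
Apply \eqref{prod} with $m_1=L$, $g=[\sqrt L]$ and $p\le2A/n$. It gives
$y(L+k)=e^{-\lambda L/n}y(k)+o(L/n)$ uniformly in $k$. Also $y(k)=1+O(L/n)$
for $k<L$. Since $L=o(m)$, iteration yields
\begin{equation}\label{means}
y(m)=e^{-\lambda m/n}+o(m/n).
\end{equation}

\paragraph{Short stretches.}
Let $m_0\le m\le2m_0$ and $Y(u)=\sum_\iota u_\iota(1-Z_\iota(m))$. Then
$|Y(u)|\le3b^{-1/2}J_B(m)$, and $Q_m(u,v)$ is the covariance of $Y(u)$ and
$Y(v)$. The product of their means is $O((m\pi)^2/b)=o(m/n)$.

Cut the $m$ draws into pieces of length $L$ and a shorter last piece. Let
$Y_j$ be the analogue of $Y$ for piece $j$, and let $H$ be the event that at
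least two pieces hit $B$. Outside $H$ we have $Y(u)Y(v)=\sum_jY_j(u)Y_j(v)$.
On $H$, some hit of $B$ either lies in the last $g$ places of a full piece or
is followed by another hit at least $g$ steps later. With $g=[\sqrt L]$,
\[
\P(H)\le m\pi\big(g/L+\phi(g)+m\pi\big)=o(m\pi).
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{Lhit}(iii),
$b^{-1}\E J_B(m)^2\one_H=o(m/n)$. The last piece contributes $O(L/n)=o(m/n)$.
Using \eqref{lam}, we conclude that
\begin{equation}\label{base}
Q_m(u,v)=\frac mn\sum_{\iota,\kappa}u_\iota v_\kappa\lambda_{\iota\kappa}
+o(m/n)=Q_m^*(u,v)+o(m/n).
\end{equation}

\paragraph{Doubling.}
Let $m\ge2m_0$, $m_1=[m/2]$, $m_2=m-m_1$ and $g=[m^{1/4}]$. Apply
\eqref{split} to $u$ and to $v$. By \eqref{win}, all the sums involved have
conditional $L^r$ norms at most $C(m/(\eta n))^{1/2}$. By the first inequality
in \eqref{gap}, deleting $g$ balls changes such a sum in $L^2$ by at most
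$Cg(\pi/b)^{1/2}\le Cgn^{-1/2}$. Delete the first $g$ balls in the two sums
$S_2$, apply \eqref{mix} to each shortened sum and to their product, and
restore the balls. This gives
\begin{multline}\label{dbl}
Q_m(u,v)=Q_{m_1}\big(ua(m_2),va(m_2)\big)
+\E Q_{m_2}\big(uZ(m_1),vZ(m_1)\big)\\
+O\big(\eta^{-1}\epsilon(m)\,m/n\big).
\end{multline}
On the other hand,
\[
q_{\iota\kappa}(\tau_1+\tau_2)
=e^{-\tau_2(\lambda_\iota+\lambda_\kappa)}q_{\iota\kappa}(\tau_1)
+e^{-\tau_1(\lambda_\iota+\lambda_\kappa-\lambda_{\iota\kappa})}
q_{\iota\kappa}(\tau_2).
\]
By \eqref{lam} and \eqref{means}, $Q^*$ therefore satisfies \eqref{dbl} with
error $o((m/n)^2)$.

Let $\omega_j$ be the supremum of $(n/m)|Q_m(u,v)-Q_m^*(u,v)|$ over admissible
$u,v$ and over $m\le(s\vee t)n$ with $2^jm_0\le m\le2^{j+1}m_0$. We have shown
that
\[
\omega_{j+1}\le\omega_j+C\eta^{-1}\epsilon(2^jm_0)+o(2^jm_0/n),
\]
and $\omega_0\to0$ by \eqref{base}. Summing over $j$ and using \eqref{eta}
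gives $\max_j\omega_j\to0$. This is \eqref{formula} for $s=t$.

\paragraph{Different times.}
By symmetry let $s<t$. Use \eqref{split} for $v$, with $m_1=[ns]$ and
$m=[nt]$. Deleting $[n^{1/4}]$ balls and applying \eqref{mix} as above shows
that $\E S(u;0,m_1)S_2=o(1)$. So the covariance equals
$Q_{m_1}(u,va(m-m_1))+o(1)$. Now \eqref{formula} follows from the case of
equal times, \eqref{means} and \eqref{lam}.

\paragraph{Different windows.}
Let $\theta=1$, and let $u$ and $v$ be admissible for $(B',\beta(n))$ and
$(B'',\ell(n))$, respectively. Put $b=\ell(n)$,
$\eta=\max\{b/\beta(n),\,1/\log\log(n/b)\}$ and $m_0=\lceil\eta n/b\rceil$.
Then $\eta\to0$. For $m_0\le m\le2m_0$, H\"older's inequality, \eqref{win} and
Lemma~\ref{Lhit}(iii) give
\[
|Q_m(u,v)|\le\|S(u;0,m)\|_4\,\|Y(v)\|_{4/3}
\le C(\eta/b)^{1/2}\,b^{-1/2}\eta^{3/4}\le C\eta^{1/4}m/n.
\]
The proof of \eqref{dbl} applies unchanged to such pairs $u,v$, and the last
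relation in \eqref{eta} still holds. Repeating the two preceding paragraphs
with $Q^*=0$ proves the second assertion of the lemma.\qed

\end{document}
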